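# Convergence of Q-learning with Weakly Overlapping Linear Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melo and Ribeiro stated that linear Q-learning converges on every Markov decision process when the feature vectors have $\ell^1$ norm at most one. That statement is false. This paper gives conditions under which its conclusion holds, for a fixed exploring policy, a geometrically ergodic chain and Robbins–Monro step-sizes.

Suppose that the feature map takes $n$ nonzero values, with normalized overlap $\varepsilon$. The unmodified algorithm converges with probability 1 if $\varepsilon^2(4+2\ln\kappa)\le1-\gamma$, where $\gamma$ is the discount factor and $\kappa$ is the ratio of the largest to the smallest update rate. Diagonal dominance requires an overlap of order $1-\gamma$. For $\kappa=1$, the new bound is optimal within a factor $2\sqrt2$ as $\gamma\to1$. If $\varepsilon$ is below a very small constant depending only on $n$, convergence holds for all discount factors and all such policies.

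Both results follow from a theorem for general features whose projected Bellman operator is a maximum-norm contraction, assumed monotone and convex for the second result. Both cover cases in which the joint spectral radius test fails.

## I. INTRODUCTION

Q-learning converges with a lookup table [2] and with state aggregation [4]–[6]. In both cases distinct feature vectors are orthogonal, so updating one value leaves the others unchanged. With general linear features, value-based methods can diverge [3], [4].

Theorem 3.1 of Melo and Ribeiro [1] asserts that the bound $\sum_i|\xi_i(x,a)|\le1$ on linearly independent features restores convergence, whatever the transitions, rewards and discount factor. However, scaling all features by a constant only rescales the parameters and the step-sizes, so this bound cannot exclude divergence. Section V gives an explicit counterexample. The question raised in [1] remains: which features guarantee convergence on every decision process?

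We study how far the features may depart from orthogonality. Diagonal dominance [7], [10], [11] tolerates an overlap of order $1-\gamma$. For feature maps with $n$ nonzero values, under the sampling assumptions of [1], we prove two stronger results:

- An overlap of order $\sqrt{1-\gamma}$ is tolerated, independently of $n$, with a logarithmic loss for unequal update rates. The square root is optimal.
- A positive overlap depending only on $n$ is tolerated for every process, every exploring policy and every $\gamma<1$. This is a guarantee of the form sought in [1], for non-orthogonal features.

Section II fixes the setting and Section III states the results. Section IV compares them with earlier work, and Section V shows their limits. The main proof is in the appendices.

## II. THE MARKOV DECISION PROCESS FRAMEWORK

Consider a Markov decision process (MDP) $(\mathcal X,\mathcal A,P,r,\gamma)$. The state space is a standard Borel space, such as a compact subset of $\mathbb R^p$. The action set is finite, the reward is bounded and measurable, and $0\le\gamma<1$. The Bellman operator is

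$$(\mathbf HQ)(x,a)=\int\Big[r(x,a,x')+\gamma\max_bQ(x',b)\Big]P_a(x,dx').$$

A fixed policy $\delta$ generates a trajectory $(x_t,a_t,r_t)$, with state kernel $P_\delta$. Given a bounded measurable feature map $\xi:\mathcal X\times\mathcal A\to\mathbb R^M$, put $Q_\theta=\xi^\top\theta$. The algorithm is

$$\theta_{t+1}=\theta_t+\alpha_t\,\xi(x_t,a_t)\Big(r_t+\gamma\max_bQ_{\theta_t}(x_{t+1},b)-Q_{\theta_t}(x_t,a_t)\Big).\tag{1}$$

We keep the sampling assumptions of [1].

**(A1)** The chain is geometrically ergodic with invariant law $\mu_X$, and $\delta(x,a)>0$ for every $a$ and $\mu_X$-almost every $x$.

**(A2)** The step-sizes are deterministic and nonnegative, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Geometric ergodicity means $\|P_\delta^t(x,\cdot)-\mu_X\|_{TV}\le C(x)\rho^t$, with $\rho<1$ and $C$ finite. After increasing $\rho$, one may take $C$ to be $\mu_X$-integrable [23].

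Write $\mu(dx,a)=\mu_X(dx)\delta(x,a)$ and $\Sigma=\mathbb E_\mu[\xi\xi^\top]$. Let $\mathcal Q$ be the span of the features in $L^2(\mu)$, and let $\mathcal P$ be the orthogonal projection onto it. From now on, $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm.

## III. MAIN RESULT

Choose any basis $\psi_1,\dots,\psi_n$ of $\mathcal Q$, and identify each function in $\mathcal Q$ with its coordinate vector $q\in\mathbb R^n$. Let $T$ represent $\mathcal P\mathbf H$ in these coordinates. Let $G$ be the matrix of the linear map $Q\mapsto\xi^\top\mathbb E_\mu[\xi Q]$. The ODE associated with (1) is then

$$\dot q=G(Tq-q).\tag{2}$$

Suppose that the *update rates* $d_j=G_{jj}$ are positive. Define the *overlap* and the *rate ratio* by

$$\varepsilon=\max_i\sum_{j\ne i}\frac{|G_{ij}|}{d_j},\qquad\kappa=\frac{\max_jd_j}{\min_jd_j}.$$

Put $\varepsilon_n=(2n)^{-cn^3}$, where $c$ is an absolute constant fixed in Appendix I.

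**Theorem 3.1.** *Assume (A1) and (A2), and let $T$ be a contraction of modulus $\beta<1$ in the maximum norm. Suppose that one of the following holds:*

*(a) $\displaystyle\varepsilon\left(\sqrt{\frac{4+2\ln\kappa}{1-\beta}}-1\right)<1$;*

*(b) every component of $T$ is convex and nondecreasing, and $\varepsilon\le\varepsilon_n$.*

*Then:*

1) ***Convergence.*** *For every initial state and every $\theta_0$, the iterates (1) converge with probability 1.*

2) ***Limit of convergence.*** *If $\theta^*$ is the limit, then $Q_{\theta^*}$ is the unique solution in $\mathcal Q$ of $Q=\mathcal P\mathbf HQ$.*

*Proof:* See Appendix I.

For the following features, the hypotheses on $T$ hold on every MDP.

**Corollary 3.2.** *Assume (A1) and (A2). Let $\xi$ take its values in $\{0,\phi_1,\dots,\phi_n\}$, where the $\phi_j$ are distinct and nonzero. Put*

$$\varepsilon=\max_i\sum_{j\ne i}\frac{|\phi_i^\top\phi_j|}{|\phi_j|^2},\qquad d_j=|\phi_j|^2\,\mu\{\xi=\phi_j\},$$

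*and let $\kappa$ be the largest ratio of two positive $d_j$. The conclusions of Theorem 3.1 hold if*

$$\varepsilon\le\max\left\{\sqrt{\frac{1-\gamma}{4+2\ln\kappa}},\ \varepsilon_n\right\}.$$

*Proof:* Discard the values taken with $\mu$-probability zero, which preserves the hypothesis. Since $\varepsilon<1$, the Gram matrix of the $\phi_j$ is nonsingular. The indicators $\psi_j$ of the sets $\{\xi=\phi_j\}$ therefore form a basis of $\mathcal Q$. In this basis,

$$G_{ij}=\phi_i^\top\phi_j\,\mu\{\xi=\phi_j\},\qquad T_iq=\mathbb E_\mu\Big[\mathbf H\Big(\sum_jq_j\psi_j\Big)\,\Big|\,\xi=\phi_i\Big].$$

Each $T_i$ is convex, nondecreasing and $\gamma$-Lipschitz. ∎

The condition $\varepsilon\le\varepsilon_n$ involves only the feature vectors. It does not involve the transitions, the learning policy or the discount factor.

Theorem 3.1 also applies to features with infinitely many values. Suppose that the $\xi_i$ are linearly independent in $L^2(\mu)$ and that $\sum_i|\xi_i|\le1$, as in [1]. Taking $\psi=\xi$ gives $G=\Sigma$, and the Lipschitz constant of $T$ is at most $\gamma\max_i\mathbb E_\mu|(\Sigma^{-1}\xi)_i|$.

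Suppose further that the features form a soft partition and that $P_a(x,\cdot)=\sum_i\xi_i(x,a)\nu_i$ for probability measures $\nu_i$. Then $T_i\theta$ equals a constant plus $\gamma\int\max_bQ_\theta(\cdot,b)\,d\nu_i$. Both (a) and (b) are then available, with $\beta=\gamma$.

The proof regards (2) as the tabular ODE, driven by a disturbance of at most $\varepsilon$ times its own residual. We bound the residual that a bounded disturbance can produce, and then close the loop.

## IV. RELATED WORK

The closest result is the diagonal dominance condition of Achiam, Knight and Abbeel [7] for the expected update. For equal rates it reads $\varepsilon\le\eta/(2-\eta)$, where $\eta=1-\gamma$. In the same situation, condition (a) reads

$$\varepsilon<\frac{\sqrt\eta}{2-\sqrt\eta}.$$

At $\gamma=0.99$, the tolerated overlap rises from about $0.005$ to about $0.053$.

Melo, Meyn and Ribeiro [8] and Chen et al. [9] use conditions that compare second moments under the learning policy and under greedy policies. Lee and He [10] and Lim and Lee [11] use row dominance. Lim and Lee also show that projected value iteration can converge while Q-learning does not. Lee and Lim [12] prove convergence when the joint spectral radius of the policy-indexed update matrices is below one.

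Each of these criteria gives stability under arbitrary switching among greedy policies. Proposition 5.2 shows that both parts of Theorem 3.1 hold in cases where such stability fails. We do not claim that our conditions contain all of theirs.

For policy evaluation, Wu, Greenwald and Parr [13] show that orthogonal feature vectors ensure convergence, while linear independence does not. Hutter, Yang-Zhao and Majeed [14] study which features give unique solutions, and identify state aggregation as a safe choice. Proposition 5.3 is an observation in the same spirit. Other works obtain boundedness by adapting the learning policy [15], [16], or convergence by changing the update [17].

Our proof of (a) adapts the recursive distance estimates developed for Krasnosel'skii–Mann iterations by Baillon and Bruck [18] and by Cominetti, Soto and Vaisman [19]. Bravo, Cominetti and Pavez-Signé [20] extended these to disturbances and continuous time. With equal rates, our residual bound is essentially a contractive version of theirs. The additions here are the logarithmic dependence on unequal rates and the application to feature overlap.

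Part (b) is motivated by the fact that the eigenvalues of an $n$-state Markov generator lie in a sector depending only on $n$ [21]. We know of no earlier global bound of this kind for the nonlinear Bellman flow. The small-gain argument [22] and the ODE method [24], [25] are standard.

## V. ILLUSTRATIVE EXAMPLES

We use one consequence of Lemma 1.1 in Appendix I: with probability 1, any limit of (1) is an equilibrium of the associated ODE. Assumption (A2) is in force throughout.

### A. The square root cannot be improved

**Proposition 5.1.** *Let $\alpha_t<1/2$. Consider either of the following cases:*

*(i) $\varepsilon=b\sqrt{1-\gamma}$, where $b>\sqrt2$ is fixed and $\gamma$ is close enough to 1;*

*(ii) $\varepsilon=b/n$ and $\gamma=1-n^{-3}$, where $b>2\pi$ is fixed and $n$ is a large multiple of 16.*

*There is a finite MDP satisfying (A1), with features of the form in Corollary 3.2, overlap $\varepsilon$ and $\kappa=1$, on which (1) converges with probability zero for almost every $\theta_0$. The features are linearly independent, nonnegative and sum to one.*

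In particular, Theorem 3.1 of [1] is false.

*Proof:* Take the states $j\in\mathbb Z_m$, where $8$ divides $m$, and put $n=2m$. Action 0 moves to $j+1$ with reward 0. Action 1 moves to $j-m/4$ with reward $-1$. Under the uniform policy, $\mu$ is uniform. The chain is irreducible, and it is aperiodic because $\gcd(m/4+1,m)=1$.

Give each state two coordinates of its own, on which its two actions have feature vectors $(1-p,p)$ and $(p,1-p)$. Choose $p\in(0,1/2)$ so that

$$\frac{2p(1-p)}{p^2+(1-p)^2}=\varepsilon.\tag{3}$$

The unique equilibrium has $Q(j,0)=0$ and $Q(j,1)=-1$. In a bounded neighborhood $N$ of it, action 0 is strictly greedy and the update is affine.

Put $\varphi=2\pi/m$, $\rho=1-\gamma\cos\varphi$ and $\sigma=\gamma\sin\varphi$. On the Fourier mode $e^{\mathrm i\varphi j}$, the linearization of (2) is a positive multiple of

$$\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix}\begin{pmatrix}-\rho+\mathrm i\sigma&0\\-\mathrm i\gamma&-1\end{pmatrix}.$$

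Its characteristic polynomial is $\lambda^2+(a_1+\mathrm ia_2)\lambda+b_1+\mathrm ib_2$, where

$$a_1=1+\rho,\qquad a_2=\varepsilon\gamma-\sigma,\qquad b_1+\mathrm ib_2=(1-\varepsilon^2)(\rho-\mathrm i\sigma).$$

The roots satisfy

$$\begin{aligned}\operatorname{Re}\lambda_1\operatorname{Re}\lambda_2\,|\lambda_1+\bar\lambda_2|^2&=a_1^2b_1+a_1a_2b_2-b_2^2\\&=(1-\varepsilon^2)\big[(1+\rho)^2\rho-(1+\rho)\varepsilon\gamma\sigma+(\rho+\varepsilon^2)\sigma^2\big].\end{aligned}$$

The bracket equals $(1+o(1))(1-\gamma+\varphi^2/2)-(1+o(1))\varepsilon\varphi$. It is negative in case (ii). It is negative in case (i) if we choose $m$ with $\varphi\sim\sqrt{2(1-\gamma)}$. Thus one eigenvalue has positive real part.

The difference of two trajectories that stay in $N$ obeys a linear recursion. Fix a sample path on which Lemma 1.1 holds for this recursion. Write $\theta=\theta^++\theta^-$, according to the eigenvalues of its mean matrix with positive and nonpositive real part.

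For large $S$, the mean flow over any time in $[S,S+1]$ expands the first subspace by a factor of at least 4, and by at least four times its norm on the second. By Lemma 1.1, late blocks of iterations of this length preserve the set $\{|\theta^+|\ge\max(1,|\theta^-|)\}$ and at least double $|\theta^+|$ there. The linear recursion therefore has an unbounded solution. Its steps are invertible, so it has one from every starting time.

Hence, for each $t$, the values of $\theta_t$ from which (1) remains in $N$ lie in a proper affine subspace. Each step of (1) is bi-Lipschitz, because $\alpha_t<1/2$. The initial conditions that lead to convergence thus form a Lebesgue-null set. Fubini's theorem finishes the proof. ∎

### B. Switching criteria do not give the result

**Proposition 5.2.** *There is $c_0>0$ with the following property. If $0<\varepsilon\le1/2$ and $1-\gamma\le c_0\varepsilon/\ln(1/\varepsilon)$, there is an MDP satisfying (A1), with features of the form in Corollary 3.2, $n=3$, $\kappa\le8/3$ and overlap $\varepsilon$, for which periodic switching between two greedy policies is exponentially unstable.*

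*Proof:* Take $p$ from (3), and put $\phi_1=(1-p,0,p)$, $\phi_2=(0,1,0)$ and $\phi_3=(p,0,1-p)$. There are two states and three actions, and rewards are zero.

At state 1, action $i$ has feature $\phi_i$. Actions 1 and 2 stay there, and action 3 moves to state 2. At state 2, the features are $\phi_2,0,0$, and all actions return to state 1. Under the uniform policy the three nonzero values have probabilities $1/4,1/3,1/4$, so $\kappa\le8/3$.

With $u_i=d_i(T_iq-q_i)$, equation (2) reads $\dot q=(u_1+\varepsilon u_3,\ u_2,\ u_3+\varepsilon u_1)$. Consider two greedy policies, first at $\gamma=1$.

- The policy that is greedy for $q_1>q_2>\max(q_3,0)$ gives $u=(0,\ d_2(q_1-q_2),\ d_3(q_2-q_3))$. Its linear flow tends to $\frac{q_1-\varepsilon q_3}{1-\varepsilon}(1,1,1)$.
- The policy that is greedy for $0>q_2>\max(q_1,q_3)$ gives $u=(d_1(q_2-q_1),\ 0,\ -d_3q_3)$. Its linear flow tends to $q_2(1,1,0)$.

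Both limits are approached exponentially fast, uniformly for $0\le\varepsilon\le1/2$. Their composition has rank one, with eigenvalue $1/(1-\varepsilon)$.

Now run each flow for a time $t\le1/(1-\gamma)$ with $\gamma<1$. This simple eigenvalue changes by $O(e^{-c't}+(1-\gamma)t)$ for an absolute $c'>0$. Take $t$ to be a large multiple of $\ln(1/\varepsilon)$, and then take $c_0$ small. The eigenvalue remains larger than one in modulus. ∎

For $\gamma$ near 1, this covers both $\varepsilon=\sqrt{1-\gamma}/3$ and $\varepsilon=\varepsilon_3$. In both cases Corollary 3.2 gives convergence.

Let $A_\pi$ denote the matrices of the linear flows. If $\{I+\alpha A_\pi\}$ had joint spectral radius below one for some $\alpha>0$, these matrices would contract a common norm. So would $e^{tA_\pi}=e^{-t/\alpha}e^{(t/\alpha)(I+\alpha A_\pi)}$, contradicting the proposition. The test of [12] therefore fails at every step-size.

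### C. Dependent feature values admit no universal guarantee

**Proposition 5.3.** *Let $\mathcal F$ be a linearly dependent set of nonzero vectors with nonnegative entries. There is a finite MDP satisfying (A1), with $\gamma<1$ and features in $\mathcal F\cup\{0\}$, for which $Q=\mathcal P\mathbf HQ$ has no solution. On it, (1) converges with probability zero.*

*Proof:* Write a minimal dependence as $\sum_{i\in I}c_i\phi_i=\sum_{j\in J}c_j\phi_j$, with positive coefficients and disjoint nonempty $I,J$. Since the vectors are distinct, some coefficient $c_k$ is smaller than the sum of the coefficients on the opposite side. Thus $\phi_k=\sum_{i\ne k}a_i\phi_i$ with $\sum_i(a_i)_+>1$, and the vectors on the right are independent.

Use a state $o$, one state $s_i$ for each vector in the dependence, and two actions.

- At $o$, the features are zero and the next state is uniform on $\{o\}\cup\{s_i:i\ne k\}$.
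- At $s_i$ with $i\ne k$, both actions have feature $\phi_i$. They lead to $s_k$ with reward 1 if $a_i>0$, and to $o$ otherwise.
- At $s_k$, one action has feature $\phi_k$ and is taken with probability $p$. The other has feature zero. Both lead to $o$.

All other rewards are zero, and the policy is uniform elsewhere.

Let $g$ be the indicator of the rewarded pairs, and put $v=\phi_k^\top\theta$. Wherever $\xi\ne0$, we have $\mathbf HQ_\theta=(1+\gamma v_+)g$. A fixed point therefore satisfies $v=c_p(1+\gamma v_+)$, where $c_p$ is the value of $\mathcal Pg$ at the pair with feature $\phi_k$.

As $p\to0$, $c_p\to\sum_i(a_i)_+>1$. Choose $p>0$ and $\gamma<1$ with $\gamma c_p\ge1$. The equation for $v$ then has no solution. ∎

## VI. CONCLUDING REMARKS

In Corollary 3.2, the function class is that of a state aggregation. The overlap changes the learning dynamics but not their equilibrium. Proposition 5.3 shows that, for nonnegative features with the value zero allowed, this restriction is unavoidable in any guarantee that depends only on the set of feature values.

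Two quantitative questions remain open. For equal rates and $\gamma\to1$, the best dimension-free tolerance lies between $\frac12\sqrt{1-\gamma}$ and $(\sqrt2+o(1))\sqrt{1-\gamma}$, but we do not know whether the term $\ln\kappa$ is needed for unequal rates. The best discount-free tolerance lies between $(2n)^{-cn^3}$ and $O(1/n)$. Our lower bound proves that it is positive, but is too small for practical use.

## APPENDIX I. PROOF OF THEOREM 3.1

We first relate the iterates to the ODE, then prove that the ODE is stable, and finally identify the limit.

### A. Convergence of the iterates

Put $Y_t=(x_t,a_t,x_{t+1})$. The *mass* of an interval of indices is the sum of its step-sizes.

**Lemma 1.1.** *Let $U(\theta,Y)=U_0(Y)+U_1(\theta,Y)$ be measurable. Suppose that $U_0$ is bounded, and that $U_1$ is positively homogeneous and Lipschitz in $\theta$, uniformly in $Y$. Let $\Phi$ be the flow of the stationary mean $\bar U$. With probability 1, for every $S$ there are numbers $e_t\to0$ such that every solution of $\theta_{k+1}=\theta_k+\alpha_kU(\theta_k,Y_k)$, $k\ge t$, satisfies*

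$$|\theta_k-\Phi_\tau(\theta_t)|\le e_t(1+|\theta_t|)\qquad\text{whenever }\tau=\alpha_t+\dots+\alpha_{k-1}\le S.$$

*Proof:* Let $g$ be bounded with stationary mean zero. For the stationary chain, (A1) makes the covariances of $g(Y_k)$ absolutely summable. Hence, for every interval $J$,

$$\mathbb E\Big(\sum_{k\in J}\alpha_kg(Y_k)\Big)^2\le C\sum_{k\in J}\alpha_k^2.$$

Fix $\eta>0$ and divide the late indices into consecutive blocks of mass in $[\eta,2\eta]$. By (A2), the block sums are almost surely square-summable, so they tend to zero. An interval of mass at most $S$ consists of at most $S/\eta$ blocks and two fragments. Letting $\eta\to0$ shows that the sums over such intervals tend to zero uniformly as the left endpoint grows. This is a tail event, so convergence in total variation extends it to every initial state.

Apply this to the centered components of $U_0$ and of $U_1(\theta,\cdot)$, for $\theta$ in a countable dense subset of the unit sphere. Homogeneity and the Lipschitz bound give

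$$\Big|\sum_{k\in J}\alpha_k\big(U(\theta,Y_k)-\bar U(\theta)\big)\Big|\le o(1)(1+|\theta|),$$

uniformly in $\theta$ and in late intervals $J$ of mass at most $S$.

On such an interval, Gronwall's inequality gives $|\theta_k|=O(1+|\theta_t|)$. Freeze $\theta_k$ on each block. The same sums, taken along the solution, are then at most $(O(\eta)+o(1))(1+|\theta_t|)$. Since $\eta$ is arbitrary, the solution is an Euler scheme for $\bar U$ with vanishing steps and accumulated error $o(1)(1+|\theta_t|)$. A second application of Gronwall's inequality proves the claim. ∎

Let $q^*$ be the fixed point of $T$. Put $D=\operatorname{diag}(d_i)$ and $F(q)=D(Tq-q)$. The central estimate is the following.

**Proposition 1.2.** *Let $f$ be continuous on $[0,t_0]$, and let*

$$\dot q=F(q)+f,\qquad q(0)=q^*.\tag{4}$$

*Then $\|F(q(t_0))\|\le\Gamma\sup_t\|f(t)\|$, where one may take*

*(a) $\Gamma=\sqrt{(4+2\ln\kappa)/(1-\beta)}-1$;*

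*(b) $\Gamma=(2n)^{c_1n^3}$, with $c_1$ an absolute constant, if each $T_i$ is convex and nondecreasing.*

*Proof:* See Appendix II.

Set $c=c_1+1$. Either hypothesis of Theorem 3.1 then gives $\Gamma\varepsilon<1$.

Let $q$ solve (2), and put $u=F(q)$. Then $\dot q=F(q)+f$, where $f=(GD^{-1}-I)u$ and $\|f\|\le\varepsilon\|u\|$. Write $k_0=(1-\beta)\min_id_i$ and $k_1=2\max_id_i$. The map $F$ is $k_1$-Lipschitz, and

$$k_0\|q-q^*\|\le\|F(q)\|\le k_1\|q-q^*\|.$$

Two solutions with the same forcing approach each other in the maximum norm at rate $k_0$. To see this, differentiate a coordinate where their difference is largest in absolute value.

For $t\ge S$, compare $q$ with the solution that has the same forcing and starts from $q^*$ at time $t-S$. Proposition 1.2 gives

$$\|u(t)\|\le\Big(\Gamma\varepsilon+\frac{k_1}{k_0}e^{-k_0S}\Big)\sup_{[t-S,t]}\|u\|.$$

Fix $S$ so that the factor is less than one. The suprema of $\|u\|$ over successive intervals of length $S$ then decay geometrically. Gronwall's inequality controls the first interval. Hence there are $C,\lambda>0$ such that every solution of (2) satisfies

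$$\|q(t)-q^*\|\le Ce^{-\lambda t}\|q(0)-q^*\|.\tag{5}$$

We return to the iterates. By (A1), the states at which some $\xi(x,a)$ lies outside $\operatorname{range}\Sigma$ form a $\mu_X$-null set. Convergence in total variation shows that the chain almost surely visits this set finitely often.

After the last visit, the component of $\theta_t$ in $\ker\Sigma$ is constant, and the component $\vartheta_t$ in $\operatorname{range}\Sigma$ obeys (1). The map $\theta\mapsto Q_\theta$ is an isomorphism from $\operatorname{range}\Sigma$ onto $\mathcal Q$. Let $\vartheta^*$ correspond to $q^*$.

Choose indices $t_j\to\infty$ separated by masses in $[S',S'+1]$, with $S'$ large. By (5) and Lemma 1.1,

$$|\vartheta_{t_{j+1}}-\vartheta^*|\le\tfrac12|\vartheta_{t_j}-\vartheta^*|+o(1)(1+|\vartheta_{t_j}|).$$

Thus $\vartheta_{t_j}\to\vartheta^*$, and Lemma 1.1 gives convergence at the intermediate indices. This proves Statement 1.

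### B. Limit of convergence

The limit $\theta^*$ differs from $\vartheta^*$ by an element of $\ker\Sigma$, so $Q_{\theta^*}$ has coordinates $q^*$. The map $T$ represents $\mathcal P\mathbf H$ and has the unique fixed point $q^*$. This proves Statement 2. ∎

## APPENDIX II. PROOF OF PROPOSITION 1.2

Replacing $T$ by $T(s\,\cdot)/s$, with $s>0$, preserves all hypotheses. We may therefore assume $\|f\|\le1$. Extend the solution by $q=q^*$ and $f=0$ for $t<0$.

### A. The dimension-free bound

Define the bounded function

$$\omega(h)=\sup_{t\le t_0}\|q(t)-q(t-h)\|,\qquad h\ge0.$$

Fix $i$, and put $\tau=1/d_i$ and $g(t)=T_iq(t)+\tau f_i(t)$. Then

$$q_i(t)=\int_0^\infty\tau^{-1}e^{-s/\tau}g(t-s)\,ds,\qquad|g(t)-g(t')|\le\beta\omega(|t-t'|)+2\tau.\tag{6}$$

Consequently,

$$q_i(t)-q_i(t-h)=\int_0^h\!\!\int_0^\infty\tau^{-2}e^{-(s+s')/\tau}\big[g(t-s)-g(t-h-s')\big]\,ds'\,ds.$$

Substituting $\ell=h-s+s'$ gives

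$$\omega\le\max_{\tau\in\{1/d_i\}}\mathcal S_\tau(\beta\omega+2\tau),\tag{7}$$

where

$$(\mathcal S_\tau v)(h)=\int_0^\infty\frac{e^{-|\ell-h|/\tau}-e^{-(\ell+h)/\tau}}{2\tau}\,v(\ell)\,d\ell.$$

This kernel is nonnegative and has mass at most one. It is the Green function of $1-\tau^2\partial_h^2$ on the half-line with zero boundary value. Thus $\mathcal S_\tau(W-\tau^2W'')=W$ whenever $W$ is twice continuously differentiable, $W(0)=0$, and $W,W''$ are bounded.

We construct one supersolution of (7) for all the rates. Let $\tau_-$ and $\tau_+$ be the smallest and largest $1/d_i$. For $0\le w\le2\tau_+$, put

$$\Psi(w)=\max_{\tau_-\le\tau\le\tau_+}\frac{2\tau-w}{\tau^2}.$$

The maximizer is the point of $[\tau_-,\tau_+]$ nearest to $w$. Therefore

$$\int_0^{2\tau_+}\Psi=\tfrac32+\ln\kappa+\tfrac12.$$

Let $w$ solve $w'=\big(2\int_w^{2\tau_+}\Psi\big)^{1/2}$ with $w(0)=0$. It increases to $2\tau_+$ and satisfies $w''=-\Psi(w)$. Define

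$$W(h)=\frac{w(h\sqrt{1-\beta})}{1-\beta},\qquad\text{so that}\qquad W'(0)=\sqrt{\frac{4+2\ln\kappa}{1-\beta}}.$$

For every $\tau\in[\tau_-,\tau_+]$ we have $(1-\beta)W-\tau^2W''=w+\tau^2\Psi(w)\ge2\tau$. Hence

$$\mathcal S_\tau(\beta W+2\tau)\le W.\tag{8}$$

Together, (7) and (8) give $\sup(\omega-W)_+\le\beta\sup(\omega-W)_+$. Thus $\omega\le W$.

Divide (8) by $h$ and let $h\downarrow0$. Fatou's lemma gives

$$\beta\tau^{-2}\int_0^\infty e^{-s/\tau}W(s)\,ds+2\le W'(0).$$

Finally, by (6),

$$|F_i(q(t))|=\frac{|T_iq(t)-q_i(t)|}{\tau}\le1+\beta\tau^{-2}\int_0^\infty e^{-s/\tau}\omega(s)\,ds\le W'(0)-1.$$

This proves (a). ∎

### B. The discount-free bound

Add a coordinate 0, with $q_0=F_0=f_0=0$. Put

$$V=1+\max_{t\le t_0}\max_{0\le i\le n}F_i(q(t)).$$

For $h\ge0$, define the vectors

$$z(h)=V\mathbf 1-F(q(t_0-h)),\qquad y(h)=q(t_0-h)-q(t_0)+(V+1)h\mathbf 1.$$

The function $z$ is continuous, and its minimum over all coordinates and times is 1. Also $z_0\equiv V$, and $z(h)=V\mathbf 1$ for $h\ge t_0$. Since $\dot y=z+\mathbf 1-f$,

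$$0<z\le\dot y\le3z\quad\text{almost everywhere}.\tag{9}$$

Vector inequalities are understood coordinatewise.

Every subgradient of $T_i$ is nonnegative, with sum at most $\beta$. Choose subgradients at $q(t_0-s)$, and assign the missing mass of each to coordinate 0. Convexity gives a matrix $L^s$ such that

$$z(h)\le z(s)+L^s\big(y(h)-y(s)\big)\qquad\text{for all }h\ge0.\tag{10}$$

This matrix has nonpositive off-diagonal entries and zero row sums. Its row 0 vanishes, and $L^s_{i0}<0$ for $i\ge1$. In particular, $e^{-rL^s}$ is stochastic for $r\ge0$.

We show that every $z_i(0)$ lies within a factor $(2n)^{O(n^3)}$ of $V$. The argument uses only (9), (10), continuity, $z_0\equiv V$ and the eventual value of $z$. By shifting the origin, it therefore applies to every $z_i(h)$. Since $\min z=1$, this bounds $V$, then $z$, and hence $F=V\mathbf 1-z$.

**Step 1: the upper bound.** Call $(B,R,K)$ *admissible* if $0\in B\subseteq\{0,\dots,n\}$, $R>0$, and

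$$y_i(R)\le KR\ \text{ for all }i,\qquad y_i(h)\le Kh\ \text{ for }i\in B,\ h\le R.$$

The triple $(\{0\},R,4V)$ is admissible for large $R$.

Take an admissible triple. If $\max_iy_i(h)<4Kh$ throughout $(0,R]$, then $z(0)\le4K\mathbf 1$ and we stop. Otherwise, let $R'$ be the largest $h\le R$ at which equality holds, and let $j$ attain it. Then $j\notin B$, $R'\le R/4$, and $y(2R')\le8KR'\mathbf 1$.

Let $J$ be the complement of $B$. By (9), some $s\in[R',2R']$ has $\sum_{i\in J}z_i(s)\le8nK$. Put $L=L^s$, and let $L_J$ be its principal submatrix on $J$. Define

$$m^\top=e_j^\top(L_J+I/R')^{-1}\ge0,$$

extended by zero on $B$, and write $\bar m=\sum_im_i$. Then

$$m^\top L=(e_j-m/R'-\nu)^\top,$$

where $\nu\ge0$ is supported on $B$ and has mass at most one. For $h\le R'$, inequality (10) gives

$$0<m^\top z(h)\le8(n+1)K\bar m+2KR'-\big(y_j(s)-y_j(h)\big).$$

Take $h=0$ and use $y_j(s)\ge4KR'$. This gives $2KR'\le8(n+1)K\bar m$. Hence $m^\top z(h)\le16(n+1)K\bar m$ for all $h\le R'$.

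Choose $i\in J$ with $m_i\ge\bar m/n$. Then $z_i\le32n^2K$ on $[0,R']$, so $(B\cup\{i\},R',96n^2K)$ is admissible. After at most $n$ enlargements we stop. Thus

$$z(0)\le16(96n^2)^nV\mathbf 1.\tag{11}$$

**Step 2: a doubling inequality.** Let $\Delta$ be the least constant such that

$$y(h+R)-y(h)\le\Delta\big(y(h+2R)-y(h+R)\big)\qquad\text{for all }h\ge0,\ R>0.$$

It is finite, because $\dot y$ lies between positive constants. Coordinate 0 shows that $\Delta\ge1$. With $N=n+1$, we claim that

$$1+\Delta\le(38N^2)^{2N}.\tag{12}$$

Fix $h$ and $R$. Shifting the origin, and dividing both time and $y$ by $R$, preserves (9), (10) and $\Delta$, with $L^s$ multiplied by $R$. We may therefore take $h=0$ and $R=1$. By the definition of $\Delta$,

$$\int_1^{3/2}\sum_i\frac{\dot y_i(s)}{y_i(2)-y_i(s)}\,ds\le N\ln(1+\Delta).$$

Thus some $s\in[1,3/2]$ satisfies $z(s)\le kw$, where $w=y(2)-y(s)$ and $k=2N\ln(1+\Delta)$.

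Put $L=L^s$. Inequality (10) at time 2 gives $-Lw\le kw$, and hence $e^{-rL}w\le e^{kr}w$. In the norm $\|v\|_w=\max_i|v_i|/w_i$, the matrix $A=e^{-L/k}$ therefore has norm at most $e$. Its eigenvalues $\lambda_1,\dots,\lambda_N$ lie in the closed unit disc.

Newton interpolation and the Cayley–Hamilton theorem give

$$A^p=\sum_{l=0}^nc_{p,l}\prod_{i=1}^l(A-\lambda_iI).$$

Here $c_{p,l}$ is a divided difference of order $l$ of $\lambda^p$, so $|c_{p,l}|\le\binom pl$. It follows that $\|A^p\|_w\le(1+4p)^n$, and so $\|e^{-rL}\|_w\le e(1+4kr)^n$.

Now put $g(r)=y(s)-y(s-r)$ for $0\le r\le s$. By (9) and (10), $\dot g\le3(z(s)-Lg)$. Since $e^{-rL}$ is nonnegative,

$$y(1)\le g(s)\le\int_0^{3s}e^{-rL}z(s)\,dr\le(1+18k)^Nw\le(1+18k)^N\big(y(2)-y(1)\big).$$

Therefore $\Delta\le(1+36N\ln(1+\Delta))^N$. The number $a=(1+\Delta)^{1/N}$ then satisfies $a\le2+36N^2\ln a\le38N^2\sqrt a$, which proves (12).

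We shall use the following consequence:

$$y(h)\le(1+\Delta)\big(y(h)-y(s)\big)\qquad\text{for }s\le h/2.\tag{13}$$

**Step 3: the lower bound.** Put $C_0=5n^2(1+\Delta)$ and $v(R)=\min_iy_i(R)/R$. We pass from a small scale $R$ to larger ones, collecting *rules* $B\Rightarrow k$. Such a rule asserts that

$$y_k(h)\le C_0\max_{i\in B}y_i(h)\qquad\text{for all }h\ge R.$$

Rules remain valid when $R$ increases. Initially there are none.

Let $\operatorname{cl}(j)$ be the smallest set that contains $j$ and is closed under the current rules. Then $y_k(h)\le C_0^ny_j(h)$ for $k\in\operatorname{cl}(j)$ and $h\ge R$.

Let $j$ attain $v(R)$. If $0\in\operatorname{cl}(j)$, then $V\le C_0^nv(R)$ and we stop. Otherwise, choose a minimal nonempty closed set $B\subseteq\operatorname{cl}(j)$. Then $0\notin B$, and $\operatorname{cl}(i)=B$ for every $i\in B$. We shall find $R'\ge R$ and a rule $B\Rightarrow k$, valid from $R'$ on, with $k\notin B$ and

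$$v(R')\le16C_0^{n+1}v(R).\tag{14}$$

Write $Y(h)=\max_{i\in B}y_i(h)$. Choose $R_1\ge R$ so that $K=Y(R_1)/R_1$ is at most twice $\inf_{h\ge R}Y(h)/h$. Then

$$K\le2C_0^nv(R),\qquad Kh\le2Y(h)\quad\text{for }h\ge R.$$

By (9), some $s\in[0,R_1/2]$ has $\sum_{i\in B}z_i(s)\le2nK$.

The principal submatrix $L^s_B$ has nonpositive off-diagonal entries and positive row sums. By the Perron–Frobenius theorem, it has a left eigenvector $m$ that is a probability vector, with eigenvalue $\lambda>0$. Extending $m$ by zero, we get

$$m^\top L^s=\lambda(m-\nu)^\top,$$

where $\nu$ is a probability vector supported outside $B$.

For $h\ge s$, put $a(h)=m^\top(y(h)-y(s))$ and $b(h)=\nu^\top(y(h)-y(s))$. Both are nonnegative, and (10) gives

$$0<m^\top z(h)\le2nK+\lambda\big(a(h)-b(h)\big).\tag{15}$$

Set $R'=\max(R_1,1/\lambda)$. For $h\ge R'$, inequality (15) yields

$$b(h)\le a(h)+2nKh\le5nY(h).$$

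Choose $k\notin B$ with $\nu_k\ge1/n$. By (13), $y_k(h)\le C_0Y(h)$. This is the new rule.

If $R'=R_1$, then $v(R')\le K$, and (14) holds. Otherwise $R'=1/\lambda$. From (9) and (15) we have $\dot a\le3(2nK+\lambda a)$, so

$$a(R')\le2n(e^3-1)KR'\le40nKR'.$$

Some $i\in B$ has $y_i(R')-y_i(s)\le a(R')$. By (13), $v(R')\le8C_0K$, and (14) holds again.

If a set chosen later meets $B$, it contains $B\cup\{k\}$. The chosen sets are therefore distinct nonempty subsets of $\{1,\dots,n\}$, any two of which are disjoint or nested. There are at most $2n-1$ of them.

The procedure thus stops within $2n$ steps. Letting the initial scale tend to zero and using (9), we obtain

$$V\le3C_0^n\big(16C_0^{n+1}\big)^{2n}\min_iz_i(0).$$

By (12), this factor is $(2n)^{O(n^3)}$. Together with (11), this proves (b). ∎
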